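# A SHORT PROOF OF THE JACOBIAN CONSISTENCY OF THE SMOOTHED GENERALIZED FISCHER–BURMEISTER FUNCTION FOR SECOND-ORDER CONES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chi, Wan and Zhu proved the Jacobian consistency of the smoothed generalized Fischer–Burmeister function for second-order cones, with exponent $p\in(1,4)$, by computing limits of Jacobian matrices. We give a short proof that uses no formula for these matrices. Its main step consists of two applications of Fermat's rule, and it covers every $p>1$ and every product of second-order cones. As in the original result, the subdifferential is the convex hull of the B-subdifferential. Local Lipschitz continuity is not assumed, and we show that it fails for $p>2$ on cones of dimension at least three. We also give short proofs of the accompanying distance estimates.

**Key words:** *second-order cone complementarity problem, generalized Fischer–Burmeister function, smoothing function, Jacobian consistency, Fermat's rule*

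**Mathematics Subject Classification:** *90C33, 90C30*

## 1 Introduction

Given a continuously differentiable mapping $F:R^n\times R^n\times R^l\to R^n\times R^l$, the second-order cone complementarity problem (SOCCP) [6] asks for a point $(x,y,\zeta)$ with

$$x\in K,\quad y\in K,\quad x^Ty=0,\quad F(x,y,\zeta)=0. \tag{1.1}$$

Here $K=K^{n_1}\times\cdots\times K^{n_m}\subset R^n$, and each factor is a second-order cone (SOC),

$$K^{n_i}=\{(x_1;x_2)\in R\times R^{n_i-1}: x_1\ge\|x_2\|\}.$$

Nonlinear complementarity problems and the optimality conditions of second-order cone programs are of this form.

A smoothing method rewrites (1.1) as a nonsmooth equation and applies Newton's method to smooth approximations of it. Jacobian consistency means that, at each fixed point, the Jacobians of the approximations approach the subdifferential of the nonsmooth mapping. Chen, Qi and Sun [2] introduced this property to obtain superlinear convergence for box constrained variational inequalities. For the SOCCP, Hayashi, Yamashita and Fukushima [7] established it for a smoothed natural residual. Ogasawara and Narushima [8] treated the Fischer–Burmeister (FB) function, and Chi, Wan and Hao [3] treated a one-parametric class of complementarity functions.

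Pan, Kum, Lim and Chen [10] studied the generalized FB function

$$\phi_p(x,y):=\sqrt[p]{|x|^p+|y|^p}-x-y, \tag{1.2}$$

whose zeros are the pairs satisfying the first three conditions of (1.1). The FB function is the case $p=2$. Chi, Wan and Zhu [4] introduced the smoothing

$$\phi_{p,t}(x,y):=\sqrt[p]{|x|^p+|y|^p+|t|^pe}-x-y \tag{1.3}$$

and proved its Jacobian consistency for $p\in(1,4)$ [4, Theorem 4.3]. Theirs is the only earlier proof for this range that we know. It starts from block formulas for the Jacobians and from identities in [10] that hold when $|x|^p+|y|^p$ lies on the boundary of the cone. It then evaluates the limit of $\nabla\phi_{p,t}$ and, separately, two elements of the B-subdifferential of $\phi_p$. At boundary points the second calculation has three subcases, each divided further according to signs. A comparison of the results shows that the limit is the midpoint of the two elements.

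The contribution of this paper is a proof in which none of these matrices has to be evaluated. At a nonzero boundary point, the nonsmoothness comes from one scalar function, the smaller spectral value of the root in (1.2). We apply Fermat's rule, that a differentiable function has zero gradient at a local minimizer, in two ways.

(i) The smoothed scalar function has a minimum at the given point, so the singular term of $\nabla\phi_{p,t}$ vanishes there.

(ii) The unsmoothed scalar function dominates $|\mu|$ for a smooth function $\mu$, with equality along a line on which $\mu$ changes sign. Along that line, the singular term of $\nabla\phi_p$ therefore has two opposite limits.

Neither the boundary identities nor the subcases are needed, and the argument works for every $p>1$. We retain from [4] the division into interior, boundary and origin, and the idea of exhibiting the limit as a midpoint by perturbing $x$ in two opposite directions. Separating the two spectral components at a boundary point is also an established device; compare [9] and [4, (3.9)].

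Section 2 collects the background, and Section 3 records the differentiability of the smoothing function. Section 4 contains the proof of Jacobian consistency. Section 5, on which that proof does not depend, recovers the distance estimates of [4]. Section 6 concludes.

Throughout, $p>1$ is fixed and $q:=p/(p-1)$. We write $\nabla G$ for the transposed Jacobian of $G$, and $C^1$ for "continuously differentiable". The Euclidean norm and the induced matrix norm are both denoted by $\|\cdot\|$, and $\operatorname{dist}(X,S):=\inf_{Y\in S}\|X-Y\|$. We work with a single cone $K=K^n$, except in Theorem 4.2, where (1.2) and (1.3) are understood block by block.

## 2 Preliminaries

We use the standard spectral factorization [6]. Let $e=(1;0)$. Every $x=(x_1;x_2)\in R\times R^{n-1}$ can be written as

$$x=\lambda_1(x)u_1(x)+\lambda_2(x)u_2(x),$$

$$\lambda_i(x)=x_1+(-1)^i\|x_2\|,\qquad u_i(x)=\tfrac12\big(1;(-1)^i x_2/\|x_2\|\big),$$

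where any unit vector replaces $x_2/\|x_2\|$ if $x_2=0$. The spectral vectors $u_1,u_2$ lie in $K^n$ and have sum $e$. The functions $\lambda_i$ and $u_i$ are smooth wherever $x_2\neq0$. We have $x\in K^n$ exactly when $\lambda_1(x)\ge0$, and the triangle inequality gives

$$\lambda_1(a+b)\ge\lambda_1(a)\qquad(a\in R^n,\ b\in K^n). \tag{2.1}$$

A scalar function $f$ induces the mapping

$$f^{\rm soc}(x):=f(\lambda_1(x))u_1(x)+f(\lambda_2(x))u_2(x).$$

This defines $|x|^p\in K^n$ for $x\in R^n$, and $\sqrt[p]{x}$ for $x\in K^n$. For $n=1$ we put $\lambda_1(x)=\lambda_2(x)=x$ and $f^{\rm soc}=f$. The following standard fact is the only result quoted in the proof of Jacobian consistency.

**Lemma 2.1** ([1]; see also [6, Proposition 5.2]). *If $f$ is $C^1$ on an open interval, then $f^{\rm soc}$ is $C^1$ on the set of vectors whose spectral values lie in that interval.*

The statement is local, so the version for an interval follows from the version for $R$ by changing $f$ outside a compact subinterval.

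For a continuous mapping $G$, let $\partial_BG(\xi)$ be the set of all finite limits of sequences $\nabla G(\xi^k)$, where $\xi^k\to\xi$ and $G$ is differentiable at each $\xi^k$. Put

$$\partial G(\xi):=\operatorname{conv}\partial_BG(\xi).$$

For locally Lipschitz $G$, this is the Clarke subdifferential [5].

**Definition 2.2** (cf. [2, 4]). Suppose that $G_t$ is $C^1$ for $t>0$ and converges pointwise to $G$ as $t\downarrow0$. The family $G_t$ satisfies the *Jacobian consistency* if, for every $\xi$,

$$\lim_{t\downarrow0}\operatorname{dist}(\nabla G_t(\xi),\partial G(\xi))=0.$$

This limit relation, with the same set $\partial G$, is what is proved in [4]. The definition there is worded for locally Lipschitz $G$. We omit that hypothesis because $\phi_p$ need not satisfy it, even for $p\in(1,4)$; see Remark 4.3.

## 3 Smoothing Function

For $\xi=(x,y)\in R^{2n}$ and $t\in R$, set

$$w(\xi):=|x|^p+|y|^p\in K^n,\qquad z^t(\xi):=\sqrt[p]{w(\xi)+|t|^pe},\qquad z:=z^0.$$

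Thus $\phi_{p,t}=z^t-x-y$ and $\phi_p=z-x-y$. Gradients are never taken with respect to $t$. Adding $|t|^pe$ shifts both spectral values by $|t|^p$, so

$$z^t=\sqrt[p]{\lambda_1(w)+|t|^p}\;u_1(w)+\sqrt[p]{\lambda_2(w)+|t|^p}\;u_2(w). \tag{3.1}$$

**Lemma 3.1.** *The mapping $w$ is $C^1$, and $z^t(\xi)$ is $C^1$ in $(\xi,t)$ wherever $\lambda_1(w(\xi))+|t|^p>0$. In particular, $\phi_{p,t}$ is $C^1$ for $t\ne0$. Moreover, $\phi_{p,t}\to\phi_p$ pointwise as $t\to0$.*

*Proof.* Apply Lemma 2.1 to $|s|^p$ on $R$ and to $s^{1/p}$ on $(0,\infty)$, and use the chain rule. The convergence follows from (3.1). $\square$

Following [4], we divide $R^{2n}$ into the origin and the two sets

$$S_1:=\{\xi:\lambda_1(w(\xi))>0\},\qquad S_2:=\{\xi\neq0:\lambda_1(w(\xi))=0\}.$$

## 4 Jacobian Consistency

We first show that the limit of $\nabla z^t$ is the average of the two one-sided limits of $\nabla z$ along a suitable line.

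**Lemma 4.1.** *For every $\bar\xi=(\bar x,\bar y)\in R^{2n}$ there are a vector $d\in R^{2n}$ and matrices $J,Z$ such that $z$ is differentiable at $\bar\xi+sd$ for all small $s\ne0$, and*

$$\lim_{t\to0}\nabla z^t(\bar\xi)=J,\qquad \lim_{s\to0^\pm}\nabla z(\bar\xi+sd)=J\pm Z. \tag{4.1}$$

*Proof.* **Case (1)** Let $\bar\xi\in S_1$. By Lemma 3.1, we may take $d=0$, $J=\nabla z(\bar\xi)$ and $Z=O$.

**Case (2)** Let $\bar\xi=0$. For $t\neq0$ the mapping $z^t$ is even and differentiable, so $\nabla z^t(0)=O$. Take $d=(e,0)\in S_1$. The identity $z(s\xi)=|s|z(\xi)$ gives $\nabla z(sd)=\operatorname{sign}(s)\nabla z(d)$ for $s\ne0$. Hence (4.1) holds with $J=O$ and $Z=\nabla z(d)$.

**Case (3)** Let $\bar\xi\in S_2$. By the symmetry between $x$ and $y$, assume $\bar x\ne0$. At $\bar\xi$ the vector $w=(w_1;w_2)$ satisfies $\|w_2\|=w_1>0$. Near $\bar\xi$, therefore, $\lambda_i(w)$ and $u_i(w)$ are $C^1$ functions of $\xi$, and $\lambda_2(w)>0$. Write (3.1) as

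$$z^t=\sigma_tu+H_t,\qquad \sigma_t:=\sqrt[p]{\lambda_1(w)+|t|^p},\qquad u:=u_1(w).$$

The second term $H_t(\xi)$ is $C^1$ in $(\xi,t)$ near $(\bar\xi,0)$. At nearby points where $\sigma_t>0$, the product rule gives

$$\nabla z^t=\nabla\sigma_t\,u^T+E_t,\qquad E_t:=\sigma_t\nabla u+\nabla H_t. \tag{4.2}$$

The matrix $E_t(\xi)$ is defined and continuous in a full neighborhood of $(\bar\xi,0)$. Put $J:=E_0(\bar\xi)$.

For $t\ne0$, the function $\sigma_t$ attains its minimum value $|t|$ at $\bar\xi$. By Fermat's rule, $\nabla\sigma_t(\bar\xi)=0$. Thus $\nabla z^t(\bar\xi)=E_t(\bar\xi)\to J$, which is the first limit in (4.1).

For the second limit, (2.1) gives

$$\sigma_0(x,y)\ge\sqrt[p]{\lambda_1(|x|^p)}=\min_{i=1,2}|\lambda_i(x)|.$$

Hence $\lambda_j(\bar x)=0$ for some $j$. Since $\bar x\ne0$, its other spectral value is nonzero, and so $\bar x_2\neq0$. Consequently $\mu(x,y):=\lambda_j(x)$ is $C^1$ near $\bar\xi$, and

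$$\sigma_0\ge|\mu|\quad\text{near }\bar\xi. \tag{4.3}$$

Let $v:=u_j(\bar x)$, $d:=(v,0)$ and $\xi^s:=\bar\xi+sd$, with $s\neq0$ small. Adding $sv$ to $\bar x$ replaces its zero spectral value by $s$ and leaves the rest of its factorization unchanged. Therefore

$$\mu(\xi^s)=s,\qquad w(\xi^s)=w(\bar\xi)+|s|^pv.$$

Since $e-v\in K^n$, (2.1) yields

$$\sigma_0(\xi^s)^p=\lambda_1(w(\xi^s))\le\lambda_1\big(w(\bar\xi)+|s|^pe\big)=|s|^p.$$

With (4.3), this shows that $\sigma_0(\xi^s)=|s|>0$. In particular, $\sigma_0$ and $z$ are differentiable at $\xi^s$. For fixed $s$, the function $\sigma_0-\operatorname{sign}(s)\mu$ is nonnegative near $\xi^s$ and vanishes at $\xi^s$. By Fermat's rule again,

$$\nabla\sigma_0(\xi^s)=\operatorname{sign}(s)\nabla\mu(\xi^s).$$

Substituting this into (4.2) with $t=0$ and letting $s\to0^\pm$, we obtain the second limit in (4.1), with $Z:=\nabla\mu(\bar\xi)\,u(\bar\xi)^T$. $\square$

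The reformulation of (1.1) and its smoothing are

$$\Phi_p(x,y,\zeta):=\begin{bmatrix}\phi_p(x,y)\\F(x,y,\zeta)\end{bmatrix},\qquad \Phi_{p,t}(x,y,\zeta):=\begin{bmatrix}\phi_{p,t}(x,y)\\F(x,y,\zeta)\end{bmatrix}.$$

The next theorem contains [4, Theorem 4.3].

**Theorem 4.2.** *Let $p>1$, let $K$ be any product of second-order cones, and let $F$ be $C^1$. At every point, $\lim_{t\to0}\nabla\Phi_{p,t}$ exists and is the midpoint of two (possibly equal) elements of $\partial_B\Phi_p$. Hence $\Phi_{p,t}$ satisfies the Jacobian consistency in the sense of Definition 2.2.*

*Proof.* Fix $(\xi,\zeta)$. Apply Lemma 4.1 to each block, and assemble the resulting directions into one vector $d$. The remaining terms $-x-y$ and $F$ are $C^1$ and independent of $t$. Hence there are matrices $V,W$ with

$$\lim_{t\to0}\nabla\Phi_{p,t}(\xi,\zeta)=V,\qquad \lim_{s\to0^\pm}\nabla\Phi_p(\xi+sd,\zeta)=V\pm W.$$

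Both $V+W$ and $V-W$ belong to $\partial_B\Phi_p(\xi,\zeta)$, so $V\in\partial\Phi_p(\xi,\zeta)$. Lemma 3.1 supplies the other requirements of Definition 2.2. $\square$

**Remark 4.3.** The second half of Case (3) plays the role of the nonsmooth Fermat rule $0\in\partial\sigma_0(\bar\xi)$ of [5]. That rule assumes local Lipschitz continuity, which fails when $p>2$ and $n\ge3$. Indeed, let

$$x=\tfrac12(1,\cos\alpha,\sin\alpha,0,\dots,0)^T,\qquad y=\tfrac12(1,\cos\alpha,-\sin\alpha,0,\dots,0)^T.$$

Both vectors have spectral values $0$ and $1$, so $w=x+y$. As $\alpha\to0$,

$$\lambda_1(z)=(1-\cos\alpha)^{1/p}\sim2^{-1/p}|\alpha|^{2/p}.$$

For $p>2$ this is not $O(|\alpha|)$. Since $\lambda_1$ is Lipschitz, neither $z$ nor $\phi_p$ is locally Lipschitz. The proofs above make no use of Lipschitz continuity.

## 5 Estimation of the Distance Between $\nabla\Phi_{p,t}$ and $\partial\Phi_p$

We now recover the estimates of [4, Theorems 5.3 and 5.4] for all $p>1$. For this purpose we use the standard formula for $\nabla f^{\rm soc}$, written in terms of projections. Let $f[\alpha,\beta]:=(f(\beta)-f(\alpha))/(\beta-\alpha)$.

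**Lemma 5.1** ([1]; [6, Proposition 5.2]). *Let $f$ be $C^1$ on an open interval containing the spectral values $\lambda_1,\lambda_2$ of $a=(a_1;a_2)$. If $a_2=0$, then $\nabla f^{\rm soc}(a)=f'(a_1)I$. Otherwise,*

$$\nabla f^{\rm soc}(a)=f'(\lambda_1)P_1+f'(\lambda_2)P_2+f[\lambda_1,\lambda_2]P_0,$$

*where $P_i=2u_i(a)u_i(a)^T$ for $i=1,2$ and $P_0=I-P_1-P_2$ are orthogonal projections onto mutually orthogonal subspaces.*

By the mean value theorem, it follows that

$$\|\nabla f^{\rm soc}(a)\|\le\max_{\lambda_1\le s\le\lambda_2}|f'(s)|. \tag{5.1}$$

In the rest of this section, $K=K^n$, the point $(\xi,\zeta)=(x,y,\zeta)$ is fixed, and

$$\lambda_i:=\lambda_i(w(\xi)),\qquad \Theta:=\|\nabla w(\xi)\|.$$

**Theorem 5.2.** *Define*

$$h_t:=\begin{cases}\dfrac{1}{p(\lambda_1+|t|^p)^{1/q}}&\text{if }\xi\in S_1,\\[3mm] \dfrac{(\lambda_2+|t|^p)^{1/p}-|t|}{\lambda_2}&\text{if }\xi\in S_2,\\[2mm] 0&\text{if }\xi=0.\end{cases}$$

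*Then, for every $t\ne0$,*

$$\operatorname{dist}(\nabla\Phi_{p,t}(\xi,\zeta),\partial\Phi_p(\xi,\zeta))\le\Theta\,(h_0-h_t).$$

*Proof.* By Theorem 4.2, the distance is at most $\|J-\nabla z^t(\xi)\|$, where $J$ is the limit in (4.1) at $\xi$. This norm is zero if $\xi=0$.

Put $r_t(s):=(s+|t|^p)^{1/p}$ and $k:=r_0-r_t$, so that $z^t=r_t^{\rm soc}(w)$. The derivative

$$k'(s)=\tfrac1p\big(s^{-1/q}-(s+|t|^p)^{-1/q}\big)$$

is positive and decreasing on $(0,\infty)$, because $s^{-1/q}$ is strictly decreasing and convex.

**Case (1)** If $\xi\in S_1$, then $J-\nabla z^t(\xi)=\nabla w(\xi)\nabla k^{\rm soc}(w(\xi))$. By (5.1), its norm is at most $\Theta k'(\lambda_1)=\Theta(h_0-h_t)$.

**Case (2)** If $\xi\in S_2$, fix the vector $u=u_1(w(\xi))$. The function $u^Tw(\cdot)$ is nonnegative, since both factors lie in $K^n$, and it vanishes at $\xi$. Fermat's rule gives $\nabla w(\xi)u=0$. Applying Lemma 5.1 at $a=w(\xi)$, we therefore have $\nabla w(\xi)P_1=O$ and

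$$\nabla z^t(\xi)=\nabla w(\xi)\big(r_t'(\lambda_2)P_2+r_t[0,\lambda_2]P_0\big).$$

Letting $t\to0$ gives the same expression for $J$, with $r_0$ in place of $r_t$. Thus

$$J-\nabla z^t(\xi)=\nabla w(\xi)\big(k'(\lambda_2)P_2+k[0,\lambda_2]P_0\big).$$

By the mean value theorem, $0<k'(\lambda_2)\le k[0,\lambda_2]=h_0-h_t$, and the bound follows. $\square$

Solving for $t$, as in [4], gives a rule for choosing the smoothing parameter.

**Theorem 5.3.** *Let $\delta>0$ and $\theta\ge\Theta$, and define*

$$\bar t:=\begin{cases}\left(\dfrac{\lambda_1^2(p\delta)^q}{\theta^q-\lambda_1(p\delta)^q}\right)^{1/p}&\text{if }\xi\in S_1\text{ and }\delta<\dfrac{\theta}{p\lambda_1^{1/q}},\\[3mm] \dfrac{\lambda_2\delta}{\theta}&\text{if }\xi\in S_2\text{ and }\delta<\dfrac{\theta}{\lambda_2^{1/q}},\\[2mm] +\infty&\text{otherwise.}\end{cases}$$

*Then, for every real $t$ with $0<|t|\le\bar t$,*

$$\operatorname{dist}(\nabla\Phi_{p,t}(\xi,\zeta),\partial\Phi_p(\xi,\zeta))<\delta.$$

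*One admissible choice is $\theta=p\sqrt{2^{p-1}(\|x\|^{2p-2}+\|y\|^{2p-2})}$.*

*Proof.* By Theorem 5.2, the distance is zero if $\xi=0$ or $\theta=0$. Otherwise it suffices to show that $h_0-h_t<\delta/\theta$.

For $\xi\in S_1$, the inequality $a^{1/q}-b^{1/q}<(a-b)^{1/q}$, valid for $a>b>0$, gives

$$h_0-h_t<\frac1p\left(\frac{|t|^p}{\lambda_1(\lambda_1+|t|^p)}\right)^{1/q}.$$

The right side is at most $\delta/\theta$ exactly when $|t|^p\big(\theta^q-\lambda_1(p\delta)^q\big)\le\lambda_1^2(p\delta)^q$, that is, when $|t|\le\bar t$.

For $\xi\in S_2$, the inequality $(\lambda_2+|t|^p)^{1/p}>\max\{\lambda_2^{1/p},|t|\}$ gives

$$h_0-h_t<\min\{|t|/\lambda_2,\ \lambda_2^{-1/q}\},$$

and the right side is at most $\delta/\theta$ when $|t|\le\bar t$.

Finally, let $g(s)=|s|^p$. Since $|\lambda_i(x)|\le\sqrt2\|x\|$, (5.1) gives $\|\nabla g^{\rm soc}(x)\|\le p(\sqrt2\|x\|)^{p-1}$, and likewise for $y$. The last assertion follows from $\Theta^2\le\|\nabla g^{\rm soc}(x)\|^2+\|\nabla g^{\rm soc}(y)\|^2$. $\square$

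## 6 Conclusions

The Jacobian consistency theorem of Chi, Wan and Zhu follows from continuous differentiability in the interior, evenness and homogeneity at the origin, and two applications of Fermat's rule on the rest of the boundary. With the subdifferential defined as the convex hull of the B-subdifferential, the proof applies to every $p>1$ and every product of second-order cones, including the cases where $\phi_p$ is not locally Lipschitz. A Jacobian formula is needed only for the distance estimates, whose proof rests on the convexity of $s^{-1/q}$.
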